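\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{^{\top}}
\title{The bootstrap, free convolution and PCA:\\ consistency for all diverging spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted bootstrap approximations to the joint law of the errors $\lambda_k(S)-\lambda_k(\Sigma)$, $k\le q$, where $S$ is a $p\times p$ sample covariance matrix based on $n$ observations. For elliptical data with $p/n$ bounded, El Karoui and Purdom proved consistency when the top $q$ eigenvalues exceed the others by a factor $n^\alpha$ with $\alpha>1/2$. Later work reached $\alpha>1/4$. We construct nonnegative, mean-one weights that are consistent for every $\alpha>0$, and in fact whenever the factor diverges. They come from a free convolution of the distribution of the squared norms of the observations.

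The result has no restriction on $p$. When the radial variable is constant, the method reduces to half-sampling, and the only size condition is $\tr(\Sigma^2)=o(n\|\Sigma\|^2)$. For Gaussian data with $p/n$ bounded, this is exactly the range in which any method can estimate the law locally uniformly.
\end{abstract}

\section{Introduction}

In principal component analysis, the uncertainty in the leading eigenvalues is often assessed by reweighting the observations at random and recomputing the spectrum. In fixed dimension this is valid for simple eigenvalues \cite{BS85,ET91}. El Karoui and Purdom \cite{EKP} showed that it can fail badly when $p$ is comparable to $n$. Their main positive theorem concerns elliptical data with bounded radii, $p=O(n)$ and
\begin{equation}\label{eq:block}
\Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&n^{-\alpha}\Sigma_{22}\end{pmatrix}.
\end{equation}
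Here $\Sigma_{11}$ is a fixed $q\times q$ matrix with distinct positive eigenvalues, and $\|\Sigma_{22}\|=O(1)$. If $\alpha>1/2$, the lower block has a negligible effect on the top $q$ eigenvalues, and consistency is inherited from dimension $q$.

\paragraph{Our framework: a bias that dominates the fluctuations}
For $\alpha<1/2$, the leading sample eigenvalues can have a bias of order $n^{-\alpha}$, while their fluctuations have order $n^{-1/2}$. A consistent bootstrap must reproduce the bias to within $o(n^{-1/2})$. The bias is given by a power series, and more and more of its terms matter as $\alpha$ decreases. We ask whether one choice of weights can match all of them.

\paragraph{Contributions of the paper}
Section \ref{sec:weights} constructs such weights. They require no estimate of the bias, no recentering, and no knowledge of $q$. Section \ref{sec:theory} proves three things.

First, the resulting bootstrap is consistent whenever the effective rank is $o(n)$, which in \eqref{eq:block} covers every $\alpha>0$. With constant radii, the effective rank may even be much larger than $n$. This is Theorem \ref{thm:main}, our main result.

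Second, the free convolution in the construction is forced. In particular, bounded i.i.d.\ weights with a fixed law that ignore the data fail below $\alpha=1/4$, with one exception: weights uniform on $\{0,2\}$, used with constant radii (Proposition \ref{prop:forced}).

Third, the range cannot be extended to $\alpha=0$ by any method, if consistency is required to be locally uniform (Theorem \ref{thm:imposs}).

\subsection{Notations and default conventions}
The observations $X_1,\dots,X_n\in\mathbb R^p$ are i.i.d.\ with mean zero and covariance $\Sigma$. Their law and dimension may depend on $n$. We take $n$ even; otherwise one observation is dropped. Put
\[
S=\frac1n\sum_iX_iX_i\T,\qquad S_w=\frac1n\sum_iw_iX_iX_i\T .
\]
Eigenvalues are listed in decreasing order. We write $\lambda_j=\lambda_j(\Sigma)$, with orthonormal eigenvectors $u_j$, and
\[
r=\frac{\tr\Sigma}{\lambda_1},\qquad r_2=\frac{\tr(\Sigma^2)}{\lambda_1^2},\qquad
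\rho_k=\frac1n\sum_{j\ne k}\frac{\lambda_j}{\lambda_k-\lambda_j}.
\]
The number $r$ is the effective rank, and $1\le r_2\le r\le\sqrt{pr_2}$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $L^s$ norm of a random variable is $\|\cdot\|_s$, and $W_1$ is the Wasserstein distance. The \emph{size-biased law} of $U\ge0$ is $B\mapsto\E[U1_{U\in B}]/\E U$. The Cauchy transform of a measure is $g_\mu(z)=\int(z-y)^{-1}\mu(dy)$. Constants do not depend on $n$. \emph{Overwhelming probability} means probability $1-O(n^{-L})$ for every $L$.

\subsection{Review of existing results}
Yao and Lopes \cite{YL} bound the error of the standard bootstrap by $r/\sqrt n$, up to logarithmic and moment factors, for a wide class of distributions. Bootstrapped spiked eigenvalues are studied in \cite{YZZ,DXYZ}. The weakest separation condition we know for a weighted bootstrap of the law considered here is the one in Xie \cite{Xie}. For independent coordinates and $p\asymp n$, a suitably modified multiplier bootstrap is valid when the spikes are much larger than $n^{1/4}$.

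Other resampling schemes fit a model \cite{LBA,WL,DL}, subsample the coordinates \cite{DR}, or recenter at the spectral edge \cite{DHX}. For Gaussian data with $r\le n^\beta$, $\beta<1$, Koltchinskii \cite{Kol} removes the bias of sufficiently smooth functionals of $S$ by combining several sample sizes. That approach changes the estimator, whereas we keep $\lambda_k(S)$ and change the weights.

Several of our ingredients are known. The location formula \eqref{eq:c} is a form of the usual equation for outliers \cite{Paul,BGN,DY}, and central limit theorems for diverging spikes appear in \cite{WF,CHP}. Half-sampling is classical \cite{McC,Wu}. The kernel $\pi_x$ below is Biane's subordination kernel \cite{Biane}. To our knowledge, its use as a source of bootstrap weights is new.

\section{Construction of the weights}\label{sec:weights}

Let $\nu$ be a probability measure on $[0,b]$ and let $|\rho|\le1/(4b)$. Define $c_\nu(\rho)$ as the solution $c\in[1-b|\rho|,1+b|\rho|]$ of
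\begin{equation}\label{eq:c}
\int\frac{\nu(dx)}{c-\rho x}=1 .
\end{equation}
It exists and is unique by monotonicity. The denominators lie in $[1/2,3/2]$, so
\begin{equation}\label{eq:clip}
|c_\nu(\rho)-c_{\nu'}(\rho)|\le9|\rho|\,W_1(\nu,\nu').
\end{equation}
For $\nu=\delta_1$ we have $c_\nu(\rho)=1+\rho$, and we use this formula for all real $\rho$.

Equation \eqref{eq:c} says that $(c_\nu(\rho)-1)/\rho$ is Voiculescu's $R$-transform. Thus $c_\nu(\rho)=1+\sum_{j\ge1}\kappa_j(\nu)\rho^j$ near zero, where the $\kappa_j$ are the free cumulants. The first two are the mean and the variance. In general $\kappa_j$ is the $j$th moment plus a polynomial in the lower moments. If $\nu$ is supported in $[a,b]$, the free convolution $\nu\boxplus\nu$ is a probability measure on $[2a,2b]$ with free cumulants $2\kappa_j(\nu)$ \cite{Voi,NS}. By analyticity,
\begin{equation}\label{eq:double}
c_{\nu\boxplus\nu}(\rho)=2c_\nu(\rho)-1,\qquad|\rho|\le1/(8b).
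\end{equation}

We will show that $\lambda_k(S)/\lambda_k$ is centered at $c_\nu(\rho_k)$, where $\nu$ is the size-biased law of the squared radius. The bootstrap should add the same bias a second time. By \eqref{eq:double}, reweighting should therefore turn $\nu$ into $\nu\boxplus\nu$. The following weights do this.

\begin{lemma}\label{lem:weights}
Let $0<a\le x\le b$, and let $\nu$ be a probability measure on $[a,b]$ with mean $m$. There is a probability measure $\pi_x$ on $[a,3b]$ such that
\begin{equation}\label{eq:kernel}
\frac1{g_{\pi_x}(z)}=\frac12\Big(z+\frac1{g_{\nu\boxplus\nu}(z)}\Big)-x,\qquad z\in\mathbb C\setminus[a,3b],
\end{equation}
and $(x/y)\pi_x(dy)$ has total mass less than one. Let $Q_{\nu,x}$ be the image of the latter measure under $y\mapsto y/x$, with the missing mass placed at $0$. For $w\sim Q_{\nu,x}$ the following hold.
\begin{enumerate}
\item[(i)] $0\le w\le3b/a$, $\E w=1$ and $\Var w=m/x$. The law $Q_{\nu,x}$ is unchanged when $\nu$ and $x$ are rescaled by the same factor.
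\item[(ii)] For $|\rho|\le1/(8b)$ and $c=c_\nu(\rho)$,
\[
\E\,\frac{w}{2c-1-\rho xw}=\frac1{c-\rho x}.
\]
\item[(iii)] If $\nu'$ is also supported in $[a,b]$, the $j$th moments of $Q_{\nu,x}$ and $Q_{\nu',x}$ differ by at most $C^jW_1(\nu,\nu')$ for all $j\ge1$, where $C=C(a,b)$.
\end{enumerate}
\end{lemma}

For $\nu=\delta_x$, the weight is $0$ or $2$ with equal probabilities.

\paragraph{The procedure}
Let $V=n^{-1}\sum_i(\|X_i\|^2-\tr S)^2$.
\begin{itemize}
\item \textbf{Rule H (half-sampling).} If $V\le n\lambda_1(S)^2$, or some $X_i$ is zero, set $w_i=2$ on a uniformly chosen half of the indices and $w_i=0$ elsewhere. Put $x_i=\theta=1$.
\item \textbf{Rule F (free weights).} Otherwise put
\[
x_i=\frac{\|X_i\|^2}{\tr S},\qquad\hat\nu=\frac1n\sum_ix_i\delta_{x_i},\qquad\hat m=\frac1n\sum_ix_i^2,\qquad\theta=1-\sqrt{1-1/\hat m},
\]
and draw $w_i\sim Q_{\hat\nu,x_i}$ independently given the data.
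\end{itemize}
The bootstrapped covariance matrix is
\[
S^*=S_w/N,\qquad N=1+\frac\theta n\sum_i(w_i-1)x_i .
\]
Under rule H, $N=1$. Under rule F, $N\ge1-\theta>0$, and dividing by $N$ plays the role of the usual constraint $\sum_iw_i=n$.

\section{Theoretical results}\label{sec:theory}

Let $F_\Sigma$ be the distribution function of $\sqrt n\,(\lambda_k(S)-\lambda_k)_{k\le q}$. Let $F^*$ be that of $\sqrt n\,(\lambda_k(S^*)-\lambda_k(S))_{k\le q}$ given the data. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the weights.

\subsection{Approximation results}

\textbf{Assumptions.} The integer $q<p$ and the positive constants $\delta,K_0,d_-,d_+$ are fixed.
\begin{itemize}
\item \textbf{B1} $\lambda_k-\lambda_{k+1}\ge\delta\lambda_1>0$ for $k\le q$.
\item \textbf{B2} $X_i=\sqrt{d_i}\,\Sigma^{1/2}Y_i$ with $(d_i,Y_i)$ i.i.d. The squared radius $d_i$ is independent of $Y_i$ and has a fixed law on $[d_-,d_+]$ with mean one. The vector $Y_i$ is centered with identity covariance, and for all symmetric $B$ and $t>0$,
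\[
P\big(|Y_i\T BY_i-\tr B|>t\|B\|_F\big)\le2e^{-t/K_0}.
\]
\item \textbf{B3} With $\xi_{ik}=u_k\T Y_i$, the covariance matrix $\Gamma$ of $(d_1\xi_{1k}^2)_{k\le q}$ satisfies $\Gamma\succeq\delta I$.
\item \textbf{B4} $\displaystyle\frac{r_2}n+\Var(d_1)\Big(\frac rn\Big)^2\to0$.
\end{itemize}
Condition B4 means $r_2=o(n)$ if $d_i\equiv1$, and $r=o(n)$ otherwise. From now on $\nu$ is the size-biased law of $d_1$.

\begin{theorem}\label{thm:approx}
Under B1, B2 and B4, for each $k\le q$,
\begin{align}
\frac{\lambda_k(S)-\lambda_k}{\lambda_k}&=c_\nu(\rho_k)-1+\frac1n\sum_i(d_i\xi_{ik}^2-1)+o_P(n^{-1/2}),\label{eq:data}\\
\frac{\lambda_k(S^*)-\lambda_k(S)}{\lambda_k}&=c_\nu(\rho_k)-1+\frac1n\sum_i(w_i-1)(d_i\xi_{ik}^2-\theta x_i)+o_P(n^{-1/2}).\label{eq:boot}
\end{align}
\end{theorem}

\subsection{Consequences for the bootstrap}

The two expansions have the same deterministic term, which gives the main result.

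\begin{theorem}\label{thm:main}
Under B1--B4, $\|F^*-F_\Sigma\|_\infty\to0$ in probability. In particular, this holds for every $\alpha>0$ in the setting of \cite{EKP}, that is, under \eqref{eq:block} and B2 with $Y_i$ Gaussian and $p=O(n)$.
\end{theorem}

The next result explains the exponents $1/2$ and $1/4$. It allows the weights to depend on the true radii, which are then counted as part of the data.

\begin{proposition}\label{prop:forced}
Assume B1 and B2. Consider instead bounded weights $w_i\ge0$ such that the pairs $(d_i,w_i)$ are i.i.d.\ with a fixed law, independent of the $Y_i$, and $\E[w_i\mid d_i]=1$. Let $S^*=S_w/N$ for any $N=1+O_P(n^{-1/2})$, and let $\nu^*$ be the size-biased law of $d_1w_1$.

Suppose $\nu^*\ne\nu\boxplus\nu$, and let $j$ be the first order at which their moments differ. Then $\|F^*-F_\Sigma\|_\infty\to1$ in probability whenever $n^{1-1/(2j)}\ll r\ll n$. If $w_i$ is independent of $d_i$, this happens with $j\le2$, unless $d_i\equiv1$ and $w_i$ is uniform on $\{0,2\}$.
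\end{proposition}

In \eqref{eq:block} with $\Sigma_{22}=I$ and $p\asymp n$, this range of failure is $0<\alpha<1/(2j)$.

\subsection{Discussion of assumptions and remarks}

\paragraph{Effective rank larger than $n$}
Take Gaussian data and $\Sigma=\operatorname{diag}(\ell,1,\dots,1)$ with $\ell\ge2$. Then B4 reads $\ell\gg\sqrt{p/n}$, which is to be compared with the phase transition at $1+\sqrt{p/n}$. If $\sqrt{p/n}\ll\ell\ll p/n$, then $\lambda_1(S)/\ell\to\infty$ in probability. Half-sampling nevertheless reproduces the law of $\lambda_1(S)-\ell$.

\paragraph{Distributional assumptions}
By the Hanson--Wright inequality \cite{RV}, the condition on $Y_i$ holds for independent, uniformly sub-Gaussian coordinates. Independence of the coordinates is not required. For Gaussian $Y_i$, B3 is automatic. As in \cite{EKP}, the radii are bounded and the leading eigenvalues are simple. We treat the mean as known. The results of \cite{YL,Xie} cover some distributions that B2 excludes, under stronger conditions on $\Sigma$.

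\subsection{Eigenvalues that are not well separated}

When B4 fails, the bias changes appreciably under perturbations of $\lambda_1$ that the data cannot detect. This leads to an impossibility result in the style of Leeb and P\"otscher \cite{LP}.

\begin{theorem}\label{thm:imposs}
Let $q=1$ and assume B2 with $Y_i$ Gaussian. Suppose that either
\begin{enumerate}
\item[(a)] $d_i\equiv1$ and $r_2\asymp n$; or
\item[(b)] $d_i$ is not constant, B1 holds, $r\asymp n$ and $r\le c_0n$, where $c_0>0$ is a small constant depending on $\delta$ and $d_+$.
\end{enumerate}
Fix $t>0$ and put $\Sigma'=\Sigma+tn^{-1/2}\lambda_1u_1u_1\T$. There is $\epsilon>0$ with the following property. If an estimator $\hat F$, possibly randomized, satisfies $\|\hat F-F_\Sigma\|_\infty\to0$ in probability under $\Sigma$, then
\[
P_{\Sigma'}\big(\|\hat F-F_{\Sigma'}\|_\infty\ge\epsilon\big)\to1 .
\]
\end{theorem}

Consider Gaussian data satisfying B1 with $r_2=O(n)$; the last condition is automatic if $p=O(n)$. By Theorems \ref{thm:main} and \ref{thm:imposs}, an estimator that is consistent under both $\Sigma$ and $\Sigma'$ exists if and only if $r_2=o(n)$. Half-sampling is then such an estimator.

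Theorem \ref{thm:imposs} concerns the law of the uncorrected error. It does not rule out confidence intervals based on a corrected eigenvalue.

\section{Conclusion}
The thresholds $n^{1/2}$ and $n^{1/4}$ are not intrinsic to bootstrapping leading eigenvalues. Weights that double every free cumulant of the size-biased radial law reproduce the bias to all orders. For Gaussian data with $p/n$ bounded and separated leading eigenvalues, half-sampling succeeds exactly when locally uniform estimation is possible. We have not treated unbounded radii, tied eigenvalues, or the numerical performance of rule F.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}\textbf{APPENDIX}\end{center}

\section{Review of concentration results}

By B2, $Y_i$ has uniformly sub-Gaussian marginals. Hence, for fixed $s$, $\|Y_i\T BY_i\|_s$ is at most a constant times the nuclear norm of $B$. We use the Efron--Stein inequality in the form $\Var D\le\sum_i\E(D-D_i)^2$, where $D_i$ is any variable not depending on observation $i$.

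We also use \cite[Theorem 9]{KL}. Let $U_i$ be i.i.d.\ centered vectors with covariance $\Xi$ and $\|x\T U_i\|_{\psi_2}\le C(x\T\Xi x)^{1/2}$ for all $x$. For $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KL}
\Big\|\frac1n\sum_iU_iU_i\T-\Xi\Big\|\le C\big(\sqrt{\|\Xi\|\omega}+\omega\big),\qquad\omega=\frac{\tr\Xi+t\|\Xi\|}n .
\end{equation}
The following consequence is a standard decoupling bound (compare \cite{Ver}).

\begin{lemma}\label{lem:gram}
Let $\Xi\succeq0$ satisfy $\|\Xi\|\le\tau$ and $\tr(\Xi^2)\le n\tau^2$. With overwhelming probability, $K=(Y_i\T\Xi Y_l/n)_{i,l\le n}$ satisfies $\|K-n^{-1}(\tr\Xi)I\|\le C\tau$.
\end{lemma}

\begin{proof}
For the diagonal, use B2 with $t=\sqrt n$. The off-diagonal part is four times the average, over all $T\subset\{1,\dots,n\}$, of the blocks $K_{T,T^c}$ padded with zeros.

By \eqref{eq:KL}, the matrix $(Y_i\T\Xi^2Y_l)_{i,l}$ has norm at most $Cn\tau^2$ with probability at least $1-e^{-n}$. Given $(Y_l)_{l\notin T}$, the rows of $nK_{T,T^c}$ are i.i.d.\ and sub-Gaussian, and their covariance is a principal submatrix of that matrix. When this submatrix has norm at most $Cn\tau^2$, \eqref{eq:KL} with $t=2n$ gives $\|K_{T,T^c}\|\le C\tau$ with conditional probability at least $1-e^{-2n}$. Take a union bound over $T$.
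\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:weights}}

Let $\mu=\nu\boxplus\nu$. Let $J$ be multiplication by $y$ on $L^2(\mu)$, and let $e$ be the constant function $1$. Set
\[
\Lambda=I-(1-2^{-1/2})ee\T,\qquad J_x=\Lambda J\Lambda+x\,ee\T .
\]
Since $2aI\preceq J\preceq2bI$ and $I/2\preceq\Lambda^2\preceq I$, the spectrum of $J_x$ lies in $[a,3b]$. Let $\pi_x$ be its spectral measure at $e$.

Let $J'$ be the compression of $J$ to $e^\perp$, let $\beta=Je-2me$, and put $s(z)=\beta\T(z-J')^{-1}\beta$. Schur's formula gives
\[
1/g_\mu(z)=z-2m-s(z),\qquad1/g_{\pi_x}(z)=z-m-x-s(z)/2 .
\]
This proves \eqref{eq:kernel}. Since $g_\mu(0)<0$, we get $1/g_{\pi_x}(0)<-x$, that is, $\int(x/y)\pi_x(dy)<1$.

By construction, $\E[w\psi(w)]=\int\psi(y/x)\pi_x(dy)$ for bounded $\psi$. Since $\pi_x$ has mean $m+x$, part (i) follows.

For (ii) with $\rho\ne0$, take $z=(2c-1)/\rho$, so that $|z|>3b$. By \eqref{eq:double}, $g_\mu(z)=\rho$. Hence $1/g_{\pi_x}(z)=c/\rho-x$. The expectation in (ii) equals $g_{\pi_x}(z)/\rho=1/(c-\rho x)$.

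For (iii), let $(U,U')$ be a $W_1$-optimal coupling of $\nu$ and $\nu'$. Take two free copies of this pair in a tracial probability space. The sums $U_1+U_2$ and $U_1'+U_2'$ have laws $\mu$ and $\mu'=\nu'\boxplus\nu'$, and their difference has trace norm at most $2W_1(\nu,\nu')$. The resolvent identity gives $|g_\mu-g_{\mu'}|\le CW_1(\nu,\nu')$ on $|z|=4b$. On this circle $|g_\mu|\ge1/(8b)$ and $|g_{\pi_x}|\le1/b$, and likewise for the primed measures. So \eqref{eq:kernel} gives $|g_{\pi_x}-g_{\pi_x'}|\le CW_1(\nu,\nu')$ there. We conclude from
\[
\E w^j=\frac{x^{1-j}}{2\pi\mathrm i}\oint_{|z|=4b}z^{j-1}g_{\pi_x}(z)\,dz .\tag*{$\square$}
\]

\subsection{An expansion for weighted covariance matrices}

Fix $k\le q$ and rescale so that $\lambda_k=1$. Write $u=u_k$, $\rho=\rho_k$, $\xi_i=\xi_{ik}$, $Z_i=\Sigma^{1/2}Y_i$ and $\Pi=I-uu\T$. By B1, $\lambda_1\le1/\delta$, $|\lambda_j-1|\ge\delta$ for $j\ne k$, and $-C/n\le\rho\le Cr/n$.

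For symmetric $A$, let $G(A)$ be the inverse of $\Pi(I-A)\Pi$ on $u^\perp$, when it exists, extended by $G(A)u=0$. Define
\[
\phi(A)=u+G(A)Au,\qquad f(A)=u\T A\phi(A).
\]
Then $\phi$ is the unique vector with $u\T\phi=1$ and $\Pi(I-A)\phi=0$. Moreover $(A-I)\phi=(f-1)u$.

Suppose that $G$ exists at $A$ and at $A'=A+tzz\T$, and put $t'=t/(1-tz\T Gz)$. Then
\begin{equation}\label{eq:rank1}
G'=G+t'Gzz\T G,\qquad tG'z=t'Gz,\qquad z\T\phi'=\frac{z\T\phi}{1-tz\T Gz},\qquad f'=f+t'(z\T\phi)^2 .
\end{equation}
The first two identities are the Sherman--Morrison formula. The third follows from $\phi'=\phi+t'(z\T\phi)Gz$, and the fourth from $f'-1=\phi\T(A'-I)\phi'$.

Suppose now that $\|A-\Sigma\|\le\delta/4$. Then $\|G\|\le4/(3\delta)$, $\|\phi-u\|\le C\|A-\Sigma\|$ and $|f|\le2$. For $\lambda=\lambda_k(A)$, the inverse $G_\lambda$ of $\Pi(\lambda-A)\Pi$ on $u^\perp$ has norm at most $2/\delta$. Schur's formula gives $\lambda=u\T Au+u\T AG_\lambda Au$. Subtracting this from the definition of $f$,
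\begin{equation}\label{eq:convert}
f(A)-1=(\lambda_k(A)-1)(1+s),\qquad|s|=|u\T AG_\lambda GAu|\le\frac{8\|A-\Sigma\|^2}{3\delta^2}\le\frac16 .
\end{equation}
In order to take expectations, we reset $f(A)$ to $0$ when it is undefined or lies outside $[-2,2]$.

\begin{proposition}\label{prop:exp}
Let $(v_i,Y_i)$ be i.i.d.\ pairs with $0\le v_i\le M$, where $v_i$ may depend on $Y_i$. Put
\[
A=\frac1n\sum_iv_iZ_iZ_i\T,\qquad\tilde v_i=\frac{v_i}{1-\rho v_i},\qquad\varepsilon=\big\|\E[\tilde v_1Y_1Y_1\T]-I\big\| .
\]
Suppose that one of the following holds, and define $e_n$ accordingly:
\begin{enumerate}
\item[(I)] $r\le c_0n$ for a small $c_0=c_0(\delta,K_0,M)$, and $\varepsilon=o(n^{-1/2})$; here $e_n=\sqrt{r/n}+n^{-1/4}$.
\item[(II)] $r_2=o(n)$ and $v_i\equiv1/(1+\rho)$, so that $\tilde v_i=1$ and $\varepsilon=0$; here $e_n=(r_2/n)^{1/4}$.
\end{enumerate}
Then, for large $n$,
\[
\Big\|f(A)-\frac1n\sum_i\tilde v_i\xi_i^2\Big\|_2\le C\Big(\frac{e_n}{\sqrt n}+\varepsilon\Big).
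\]
\end{proposition}

\begin{proof}
We use the leave-one-out method \cite{BaiS}. Let $A_i=A-v_iZ_iZ_i\T/n$. Put $H=\Sigma^{1/2}G(A)\Sigma^{1/2}$ and $\chi=\Sigma^{1/2}\phi(A)$. Define $H_i,\chi_i$ from $A_i$, and $H_0$ from $\Sigma$, in the same way. Then $\tr H_0=n\rho$, $\|H_0\|\le C$ and $\|H_0\|_F^2\le Cr_2$. Set
\[
h_i=Y_i\T H_iY_i/n,\qquad t_i=v_i/(1-v_ih_i).
\]

\emph{Step 1: preliminary bounds.} We claim that with overwhelming probability $\max_i|t_i|\le C$, and that for $A$ and for every $A_i$ the matrix $G$ exists and, without any resetting,
\begin{equation}\label{eq:apriori}
\|H\|_F^2\le Cr_2,\qquad|\tr(H-H_0)|\le Cn,\qquad\|\chi-u\|\le Ce_n,\qquad|f|\le2 .
\end{equation}

$\bullet$ \textbf{Case (I).} Here $\|\E[v_1Y_1Y_1\T]-I\|\le Cr/n+\varepsilon$. Apply \eqref{eq:KL} with $t=\sqrt n$ to the vectors $\sqrt{v_i}Z_i$, multiplied by independent random signs. It shows that $A$ and all $A_i$ lie within $Ce_n\le\delta/4$ of $\Sigma$. By B2, $\max_i\|Z_i\|^2/n\le Ce_n$, so $|v_ih_i|\le1/2$. The claim follows, using $\|H\|_F\le\|G\|\|\Sigma\|_F$ and $|\tr H|\le\|G\|\tr\Sigma$.

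$\bullet$ \textbf{Case (II).} Work in the eigenbasis of $\Sigma$. Let $\mathcal Z$ have rows $(\Pi Z_i)\T/\sqrt n$, and put
\[
K=\mathcal Z\mathcal Z\T,\qquad B=\mathcal Z\Sigma^{1/2},\qquad g=(\xi_i/\sqrt n)_{i\le n}.
\]
Call coordinate $j$ large if $\lambda_j>e_n$, and small otherwise. The large eigenvalues sum to at most $Cr_2/e_n=Cne_n^3$. By \eqref{eq:KL} with $t=\sqrt n$, the sample covariance matrix of the large coordinates is within $Ce_n$ of its mean. Thus, if $\mathcal Z_L$ consists of the large columns of $\mathcal Z$,
\[
\|g\|^2=1+O(e_n),\qquad\|\mathcal Z_L\T g\|\le Ce_n ,
\]
and each eigenvalue of $\mathcal Z_L\mathcal Z_L\T$ is zero or within $Ce_n$ of some $\lambda_j$ with $j\ne k$.

The number $\rho$ differs from $n^{-1}\sum_{j\text{ small}}\lambda_j$ by $O(e_n^3)$. Lemma \ref{lem:gram}, applied to the small coordinates, therefore gives
\begin{equation}\label{eq:K}
\|K-\rho I-\mathcal Z_L\mathcal Z_L\T\|\le Ce_n .
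\end{equation}
Hence $R=(1+\rho-K)^{-1}$ has bounded norm, and $\|Rg-g\|=\|R(K-\rho)g\|\le Ce_n$.

By \eqref{eq:KL}, the small columns of $B$ form a matrix of norm $O(e_n)$. So $\|B\|\le C$ and $\|B\T g\|\le Ce_n$. By B2 and Bernstein's inequality, $\|B\|_F^2\le Cr_2$. Now $G(A)=\Pi+\mathcal Z\T R\mathcal Z$, which gives
\[
H=\Pi\Sigma+B\T RB,\qquad\chi-u=B\T Rg,\qquad f=g\T Rg .
\]
Together with $|\tr(H_0-\Pi\Sigma)|\le Cr_2$, this proves \eqref{eq:apriori}. The same argument applies with row $i$ deleted. Schur's formula gives $t_i=1/(1+\rho-h_i)=R_{ii}$, which is bounded. The claim is proved.

We record one more consequence of \eqref{eq:K}. The eigenvalue $\hat\lambda=\lambda_k(K+gg\T)$ equals $1+\rho+O(e_n)$. It is therefore at distance at least $\delta/2$ from the spectrum of $K$, and $g\T(\hat\lambda-K)^{-1}g=1$. Thus, in case (II),
\begin{equation}\label{eq:convert2}
f(A)-1=(\hat\lambda-1-\rho)\,g\T R(\hat\lambda-K)^{-1}g=(\hat\lambda-1-\rho)(1+O(e_n)).
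\end{equation}

For each of the matrices $A,A_i$, reset $(H,\chi)$ to $(H_0,u)$ if \eqref{eq:apriori} fails for that matrix. Then $(H_i,\chi_i)$ is still independent of $(v_i,Y_i)$. On the event of the claim, \eqref{eq:rank1} applies and
\begin{equation}\label{eq:t}
|t_i-\tilde v_i|=|t_i\tilde v_i(h_i-\rho)|\le C\min(1,|h_i-\rho|).
\end{equation}
Off this event set $t_i=\tilde v_i$. Both sides of each identity below have moments bounded by powers of $n$. The exceptional event therefore contributes $O(n^{-L})$ for every $L$, and we omit these terms.

\emph{Step 2: $h_i$ is close to $\rho$.} Let $\eta=\tr H/n$ and $\eta_i=\tr H_i/n$. By B2, $\|h_i-\eta_i\|_2\le C\sqrt{r_2}/n$. Since $H-H_i=t_iH_iY_iY_i\T H_i/n$, we have $\|\eta-\eta_i\|_2\le Cr_2/n^2$. By Efron--Stein, $\Var\eta\le Cr_2^2/n^3$. Hence
\[
\|h_1-\rho\|_2\le C\sqrt{r_2}/n+|\E\eta-\rho| .
\]
Multiply the identity $G(A)-G(\Sigma)=G(A)(A-\Sigma)G(\Sigma)$ by $\Sigma$ and take traces. By \eqref{eq:rank1},
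\[
n(\eta-\rho)=\frac1n\sum_it_iY_i\T H_0H_iY_i-\tr(H_0H).
\]
Take expectations, noting that $H_0H_1$ has nuclear norm at most $Cr_2$. Replacing $t_1$ by $\tilde v_1$ costs $Cr_2\|h_1-\rho\|_2$. Averaging over $(v_1,Y_1)$ then gives $\tr(H_0H_1)+O(r_2\varepsilon)$. Finally, $\E|\tr(H_0(H-H_1))|\le Cr_2/n$. Therefore
\[
|\E\eta-\rho|\le C\frac{r_2}n\Big(\|h_1-\rho\|_2+\varepsilon+\frac1n\Big).
\]
Since $r_2/n$ is small, we obtain
\begin{equation}\label{eq:h}
\|h_1-\rho\|_2\le C(\sqrt{r_2}/n+\varepsilon)\le C(e_n/\sqrt n+\varepsilon).
\end{equation}

\emph{Step 3: the mean.} Let $D=f(A)-n^{-1}\sum_i\tilde v_i\xi_i^2$. By \eqref{eq:rank1}, $f(A)=n^{-1}\sum_it_i\xi_iY_i\T\chi_i$. Since $u\T\chi_1=1$, both $\E[\tilde v_1\xi_1Y_1\T\chi_1]$ and $\E[\tilde v_1\xi_1^2]$ equal $1+O(\varepsilon)$. By \eqref{eq:t} and \eqref{eq:h}, $|\E D|\le C(e_n/\sqrt n+\varepsilon)$.

\emph{Step 4: the variance.} Let $D_i=f(A_i)-n^{-1}\sum_{l\ne i}\tilde v_l\xi_l^2$. By \eqref{eq:rank1},
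\[
n(D-D_i)=(t_i-\tilde v_i)(Y_i\T\chi_i)^2+\tilde v_i\,Y_i\T(\chi_i-u)\,Y_i\T(\chi_i+u).
\]
The second term has $L^2$ norm at most $Ce_n$. So does the first, because
\[
\|t_i-\tilde v_i\|_4\le C\|h_i-\rho\|_2^{1/2}\le Cn^{-1/4}\le Ce_n .
\]
Efron--Stein gives $\Var D\le Ce_n^2/n$.
\end{proof}

\begin{corollary}\label{cor:exp}
Assume B1 and B2, allowing $d_-=0$. Suppose that $r\le c_0n$, or that $d_i\equiv1$ and $r_2=o(n)$. Then \eqref{eq:data} holds with remainder $O_P(e_n/\sqrt n)$, with $e_n$ as in (I) or (II) respectively.
\end{corollary}

\begin{proof}
In the second case, combine Proposition \ref{prop:exp} with \eqref{eq:convert2}, where $\hat\lambda=\lambda_k(S)$.

In the first case take $v_i=d_i/c$ with $c=c_\nu(\rho)=1+O(r/n)$. Then $\tilde v_i=d_i/(c-\rho d_i)$ has mean one by \eqref{eq:c}, so $\varepsilon=0$. The variables $(\tilde v_i-d_i)\xi_i^2$ are centered with $L^2$ norm $O(r/n)$. Hence $f(S/c)=n^{-1}\sum_id_i\xi_i^2+O_P(e_n/\sqrt n)$. Apply \eqref{eq:convert} and multiply by $c$.
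\end{proof}

\subsection{Analysis of rule F}

\begin{proposition}\label{prop:F}
Assume B1, B2, $r=o(n)$ and $\liminf r/\sqrt n>0$. If rule F is used regardless of the value of $V$, then \eqref{eq:boot} holds and $\max_i|x_i/d_i-1|\to0$ in probability.
\end{proposition}

\begin{proof}
Keep the preceding notation, with $e_n$ as in (I) and $c=c_\nu(\rho)$. Since $\|\Sigma\|_F/\tr\Sigma\le r^{-1/2}$, B2 shows that with overwhelming probability
\[
\max_i\big|\|Z_i\|^2/\tr\Sigma-1\big|\le r^{-1/4}.
\]
This gives the last assertion.

Let $[a,b]=[d_-/2,2d_+]$, and let $x_i^\circ$ be the point of $[a,b]$ nearest to $\|X_i\|^2/\tr\Sigma$. Then $\|x_i^\circ-d_i\|_2\le Cr^{-1/2}$. Let $\nu_0$ be the size-biased law of $x_1^\circ$, and let $\nu_1$ be the size-biased empirical law of the $x_i^\circ$. Size-biasing is $W_1$-Lipschitz on $[a,b]$. Also, an empirical measure on $[a,b]$ is at expected $W_1$ distance at most $b/\sqrt n$ from its mean. So
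\begin{equation}\label{eq:W}
W_1(\nu_0,\nu)\le Cr^{-1/2},\qquad\E W_1(\nu_1,\nu_0)\le Cn^{-1/2}.
\end{equation}

For $t\in[0,1]$, let $\E_t$ denote expectation when, given the data, the weights are independent with laws
\[
Q_i^t=(1-t)Q_{\nu_0,x_i^\circ}+tQ_{\nu_1,x_i^\circ}.
\]
These weights are bounded, have mean one, and have variance at least $a/b$. If $x_i^\circ=\|X_i\|^2/\tr\Sigma$ for all $i$, then $t=1$ gives rule F, by scale invariance. Put $c^\circ=c_{\nu_0}(\rho)$ and
\[
\gamma=2c^\circ-1,\qquad A=S_w/\gamma,\qquad\Delta=\sqrt n\Big(f(A)-1-\frac1{n\gamma}\sum_i(w_id_i\xi_i^2-1)\Big).
\]
By \eqref{eq:clip} and \eqref{eq:W}, $|c^\circ-c|\le C\sqrt r/n$. We show that $\Delta=o_P(1)$ at $t=0$, and then transfer this to $t=1$.

\emph{Step 1: the case $t=0$.} With $v_i=d_iw_i/\gamma$, the pairs $(v_i,Y_i)$ are i.i.d.\ and $\tilde v_i=d_iw_i/(\gamma-\rho d_iw_i)$. Replace $d_i$ by $x_i^\circ$ in the denominator, apply Lemma \ref{lem:weights}(ii), and change back. This gives
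\[
\Big|\E_0[\tilde v_i\mid d_i,Y_i]-\frac{d_i}{c-\rho d_i}\Big|\le C|\rho|\,|d_i-x_i^\circ|+C|c^\circ-c| .
\]
By \eqref{eq:c} and Cauchy--Schwarz, $\varepsilon\le C\sqrt r/n$, so Proposition \ref{prop:exp}(I) applies. Moreover $\E_0[\tilde v_1\xi_1^2]=1+O(\varepsilon)$, $\E_0[v_1\xi_1^2]=1/\gamma$ and $|\tilde v_i-v_i|\le Cr/n$. It follows that $\E_0\Delta^2\le Ce_n^2$.

\emph{Step 2: a norm bound for all $t$.} Let $s=\sqrt n$, and let $\epsilon_i$ be independent signs. Apply symmetrization and contraction given the data, and then desymmetrization. Uniformly in $t$,
\[
\big\|\,\|S_w-S\|\,\big\|_s\le C\Big\|\,\Big\|\frac1n\sum_i\epsilon_iX_iX_i\T\Big\|\,\Big\|_s\le C\big\|\,\|S-\Sigma\|\,\big\|_s+C\sqrt{s/n}\le Ce_n .
\]
The last step integrates \eqref{eq:KL}. By Markov's inequality there is $C_1$ such that $\|A-\Sigma\|\le C_1e_n$ with overwhelming probability, uniformly in $t$.

\emph{Step 3: changing the law of one weight.} Fix $L\ge1$. Let $\Omega$ be the event, determined by the data, on which
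\[
x_i^\circ=\frac{\|X_i\|^2}{\tr\Sigma}\ \text{ and }\ d_i\xi_i^2\le\sqrt n\ \text{ for all }i,\qquad\|S\|\le2\lambda_1,\qquad W_1(\nu_1,\nu_0)\le\frac L{\sqrt n}.
\]
Then $P(\Omega^c)\le C/L+o(1)$. On $\Omega$ we have $|\Delta|\le C\sqrt n$ and $\|X_i\|^2\le Cr$. The function $\Phi(t)=\E_t[1_\Omega\Delta^2]$ is a polynomial, with
\begin{equation}\label{eq:Phi}
\Phi'(t)=\sum_i\E_t\Big[1_\Omega\int\Delta_i(w)^2\,(Q_i^1-Q_i^0)(dw)\Big],
\end{equation}
where $\Delta_i(w)$ is $\Delta$ with $w_i$ set to $w$.

Let $A_i$ be $A$ with $w_i$ set to $0$, and let $E_i=\Omega\cap\{\|A_i-\Sigma\|\le2C_1e_n\}$. This event does not involve $w_i$. On $\Omega$ we have $\|A-A_i\|\le Cr/n=o(e_n)$. By Step 2, we may therefore replace $\Omega$ by $E_i$ in the $i$th term of \eqref{eq:Phi}, at a total cost $O(1/n)$. On $E_i$, formula \eqref{eq:rank1} applies for every possible value $w$, and gives
\[
\Delta_i(w)=\Delta_i(0)+\alpha_iw+\beta_i\frac{w^2}{1-h_iw},\qquad\alpha_i=\frac{b_i-b_i^0}{\sqrt n},\qquad\beta_i=\frac{h_ib_i}{\sqrt n},
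\]
where now
\[
h_i=\frac{X_i\T G(A_i)X_i}{n\gamma}=O(r/n),\qquad b_i=\frac{(X_i\T\phi(A_i))^2}\gamma,\qquad b_i^0=\frac{(X_i\T u)^2}\gamma .
\]
Put $\sigma_i=|\alpha_i|+|\beta_i|$. Expand in powers of $w$ and use Lemma \ref{lem:weights}(iii). The series converges geometrically because $h_i=o(1)$, and we get
\begin{equation}\label{eq:swap}
\Big|\int\Delta_i^2\,d(Q_i^1-Q_i^0)\Big|\le\frac{CL}{\sqrt n}\,\sigma_i\big(|\Delta_i(0)|+\sigma_i\big).
\end{equation}

Let $M_i=\int|\Delta_i|\,dQ_i^t$, and let $w,w'$ be independent with law $Q_i^t$. They are bounded and their variance is bounded below, so $\E|w-w'|\ge1/C$. Averaging over $w,w'$ only,
\[
2M_i\ge\E|\Delta_i(w)-\Delta_i(w')|\ge|\alpha_i|/C-C|\beta_i| .
\]
Also $|\beta_i|\le|h_i|(|\alpha_i|+2)$, because $b_i^0\le2\sqrt n$. Hence $\sigma_i\le C(M_i+1)$, and then $|\Delta_i(0)|\le M_i+C\sigma_i\le C(M_i+1)$. Neither $\sigma_i$ nor $E_i$ involves $w_i$, so \eqref{eq:Phi} and \eqref{eq:swap} give
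\begin{equation}\label{eq:Phi2}
|\Phi'(t)|\le\frac{CL}{\sqrt n}\,\E_t\Big[(|\Delta|+1)\sum_i\sigma_i1_{E_i}\Big]+\frac Cn .
\end{equation}

\emph{Step 4: summing over $i$.} If some $E_i$ occurs, then $\phi=\phi(A)$ satisfies $\|\phi-u\|\le Ce_n$. On $E_i$ we have $X_i\T\phi(A_i)=(1-w_ih_i)X_i\T\phi$. By Cauchy--Schwarz and $\|S\|\le C$,
\[
\sqrt n\sum_i\sigma_i1_{E_i}\le C\sum_i\big|(X_i\T\phi)^2-(X_i\T u)^2\big|+\frac{Cr}n\sum_i(X_i\T\phi)^2\le Cne_n .
\]
So \eqref{eq:Phi2} gives $|\Phi'|\le CLe_n(\sqrt\Phi+1)\le\Phi+CL^2e_n$. By Gronwall's inequality and Step 1, $\Phi(1)\to0$. Since $L$ is arbitrary, $\Delta=o_P(1)$ under rule F.

\emph{Step 5: conclusion.} The weights are bounded and conditionally independent with mean one. So $n^{-1}\sum_i(w_id_i\xi_i^2-1)$ and $N-1$ are both $O_P(n^{-1/2})$. By \eqref{eq:convert}, Step 2 and $\gamma=2c-1+o(n^{-1/2})$,
\[
\lambda_k(S_w)=2c-1+\frac1n\sum_i(w_id_i\xi_i^2-1)+o_P(n^{-1/2}).
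\]
Since $c\to1$, dividing by $N$ subtracts $N-1+o_P(n^{-1/2})$. Subtracting the expansion of Corollary \ref{cor:exp} gives \eqref{eq:boot}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:approx} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Equation \eqref{eq:data} is Corollary \ref{cor:exp}, since $e_n\to0$.

Suppose that rule H is used regardless of $V$. Unconditionally, the retained half is an i.i.d.\ sample of size $n/2$. So \eqref{eq:data} applies to it with $2\rho_k$ in place of $\rho_k$. Subtracting the two expansions gives \eqref{eq:boot} with the additional term
\[
c_\nu(2\rho_k)-2c_\nu(\rho_k)+1 .
\]
This term is zero if $d_i\equiv1$, and $O(r^2/n^2)$ otherwise. Hence rule H satisfies \eqref{eq:boot} if $d_i\equiv1$ or $r=O(\sqrt n)$.

It remains to check the choice of rule. If $d_i\equiv1$, then $V=O_P(\lambda_1^2r_2)=o_P(n\lambda_1^2)$, while $\lambda_1(S)\ge u_1\T Su_1=\lambda_1(1+o_P(1))$. So H is chosen with probability tending to one.

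Otherwise $r=o(n)$ and $\lambda_1(S)/\lambda_1\to1$ in probability. Pass to a subsequence along which $r/\sqrt n$ has a limit in $[0,\infty]$. If the limit is $0$, then $V=O_P(\lambda_1^2r^2)$ and H is chosen with probability tending to one. If it is $\infty$, then $V/(\lambda_1r)^2\to\Var(d_1)>0$ in probability, so F is chosen with probability tending to one and Proposition \ref{prop:F} applies. In the remaining case both rules satisfy \eqref{eq:boot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the preceding proof, it suffices to treat each rule in the range where it was shown to satisfy \eqref{eq:boot}. Passing to a subsequence, assume that $\Gamma\to\Gamma_\infty\succeq\delta I$. By Lyapunov's theorem, $n^{-1/2}\sum_i(d_i\xi_{ik}^2-1)_{k\le q}$ converges in law to $\mathcal N(0,\Gamma_\infty)$.

Let $\zeta_i=(d_i\xi_{ik}^2-\theta x_i)_{k\le q}$, so that $n^{-1}\sum_i\|\zeta_i\|^3=O_P(1)$. We show that the conditional law of $n^{-1/2}\sum_i(w_i-1)\zeta_i$ has the same limit, in probability.

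Under rule H, its covariance is the sample covariance of the $\zeta_i$, which tends to $\Gamma_\infty$. Also $\max_i\|\zeta_i\|^2=o_P(n)$. These are sufficient conditions in the central limit theorem for sampling without replacement \cite{Haj}, applied to each linear combination.

Under rule F, $\Var(w_i\mid\text{data})=\hat m/x_i$. We have $\max_i|x_i/d_i-1|\to0$ and $\hat m\to\E d_1^2$ in probability, and $\hat m(2\theta-\theta^2)=1$. The conditional covariance therefore has entries
\[
\frac{\hat m}n\sum_i\frac{\zeta_{ik}\zeta_{il}}{x_i}
=\hat m\big(\E[\xi_{1k}^2\xi_{1l}^2]-2\theta+\theta^2\big)+o_P(1)
=\E d_1^2\;\E[\xi_{1k}^2\xi_{1l}^2]-1+o_P(1).
\]
This is $\Gamma_{kl}+o_P(1)$, and Lyapunov's theorem applies conditionally.

By Markov's inequality, the remainder in \eqref{eq:boot} is also negligible conditionally on the data, in probability. Thus, after the same deterministic shift and coordinatewise scaling, $F_\Sigma$ and $F^*$ converge to the same continuous distribution function. P\'olya's theorem makes the convergence uniform.

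Finally, consider \eqref{eq:block} with $\alpha>0$. Positive semidefiniteness gives $\|\Sigma_{12}\|=O(n^{-\alpha/2})$, so B1 holds for large $n$. For Gaussian $Y_i$,
\[
\Gamma=2\E d_1^2\,I+(\E d_1^2-1)\mathbf 1\mathbf 1\T\succeq2I .
\]
Also $r=O(1+pn^{-\alpha})=o(n)$, which gives B4.
\end{proof}

\subsection{Proof of Proposition \ref{prop:forced}}

Apply Corollary \ref{cor:exp} with $k=1$, first to the squared radii $d_i$ and then to $d_iw_i$. Up to $O_P(n^{-1/2})$,
\[
\frac{\lambda_1(S)-\lambda_1}{\lambda_1}=c_\nu(\rho_1)-1,\qquad\frac{\lambda_1(S^*)-\lambda_1(S)}{\lambda_1}=c_{\nu^*}(\rho_1)-c_\nu(\rho_1).
\]
By \eqref{eq:double}, the two centers differ by
\[
\big(\kappa_j(\nu^*)-\kappa_j(\nu\boxplus\nu)\big)\rho_1^j+O(\rho_1^{j+1}),
\]
and the leading coefficient is nonzero. Since $(r-1)/n\le\rho_1\le Cr/n$, this difference is much larger than $n^{-1/2}$ in the stated range. This proves the first claim.

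Now let $w_1$ be independent of $d_1$. The means of $\nu^*$ and $\nu\boxplus\nu$ are $\E w_1^2\,\E d_1^2$ and $2\E d_1^2$, so they agree only if $\E w_1^2=2$. In that case their variances differ by
\[
(\E w_1^3-2)\E d_1^3-2(\E d_1^2)^2=\E[w_1(w_1-2)^2]\,\E d_1^3+2\kappa_2(\nu).
\]
This vanishes only if $w_1\in\{0,2\}$ almost surely and $d_1\equiv1$. \qed

\subsection{Proof of Theorem \ref{thm:imposs}}

Rescale so that $\lambda_1=1$. Let $g_1,\dots,g_p$ be independent $\mathcal N(0,I_n)$ vectors, independent of $D=\operatorname{diag}(d_i)$. Put
\[
z=\frac{D^{1/2}g_1}{\sqrt n},\qquad K=\frac1n\sum_{j\ge2}\lambda_jg_jg_j\T,\qquad\beta=\frac1n\sum_{j\ge2}\lambda_j .
\]
The top sample eigenvalues $\hat\lambda$ and $\hat\lambda'$ under $\Sigma$ and $\Sigma'$ can be realized as the top eigenvalues of $szz\T+D^{1/2}KD^{1/2}$, for $s=1$ and $s=1+t/\sqrt n$. Let $T=\sqrt n(\hat\lambda-1)$ and $T'=\sqrt n(\hat\lambda'-1)-t$. Their distribution functions are $F_\Sigma$ and $F_{\Sigma'}$.

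\emph{Step 1: the error shifts.} Let $B=K-\beta I$ in case (a), and $B=D^{1/2}KD^{1/2}$ in case (b). By Lemma \ref{lem:gram}, $\|B\|\le C$ with probability tending to one. Also $\|z\|\to1$ in probability. Put $e=z/\|z\|$ and $\Pi_e=I-ee\T$. Since $g_1$ is independent of $(B,D)$,
\[
\|\Pi_eBe\|^2=\frac1n\sum_{i,l}d_iB_{il}^2-\Big(\frac1n\sum_id_iB_{ii}\Big)^2+o_P(1).
\]
We have $\E(K_{ii}-\beta)^2=O(1/n)$. In case (b), keeping only the diagonal terms gives the lower bound $\beta^2\kappa_2(\nu)-o_P(1)$. In case (a), the diagonal terms are negligible. The remaining sum $n^{-1}\sum_{i\ne l}K_{il}^2$ equals $r_2/n+o_P(1)$. Indeed, up to a factor $1-1/n$ it is a $U$-statistic whose kernel $nK_{12}^2$ has mean $(r_2-1)/n$ and bounded variance. So in both cases $\|\Pi_eBe\|\ge1/C$ with probability tending to one.

Let $y$ be a unit top eigenvector of $(1+t/\sqrt n)zz\T+B$. Its eigenvalue $\ell$ is bounded on the event above. Applying $\Pi_e$ to the eigenvalue equation gives
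\[
(e\T y)\,\Pi_eBe=(\ell-\Pi_eB)\Pi_ey .
\]
Hence $(e\T y)^2\le C(1-(e\T y)^2)$, so $(e\T y)^2$ stays away from $1$. By the variational principle, $\hat\lambda'-\hat\lambda\le tn^{-1/2}(z\T y)^2$. Therefore there is $c_1>0$ such that $T'\le T-c_1$ with probability tending to one.

\emph{Step 2: tightness.} After a deterministic shift, $T$ is tight. In case (b) this follows from Corollary \ref{cor:exp}. In case (a), the Gaussian Poincar\'e inequality and \eqref{eq:KL} give
\[
\Var\hat\lambda\le\frac4n\,\E\Big\|\frac1n\sum_j\lambda_j^2g_jg_j\T\Big\|\le\frac Cn\Big(1+\frac{r_2}n\Big).
\]
So there are $\epsilon>0$ and numbers $y_n$ with $F_\Sigma(y_n+c_1)-F_\Sigma(y_n)\ge3\epsilon$. By Step 1, $F_{\Sigma'}(y_n)\ge F_\Sigma(y_n+c_1)-o(1)$. Thus $\|F_{\Sigma'}-F_\Sigma\|_\infty\ge2\epsilon$ for large $n$.

\emph{Step 3: contiguity.} Even if the radii are observed, the likelihood ratio of the two experiments has second moment $(1-t^2/n)^{-n/2}=O(1)$ under $\Sigma$. Hence $P_{\Sigma'}(E)\le CP_\Sigma(E)^{1/2}$ for every event $E$. So $\|\hat F-F_\Sigma\|_\infty\to0$ in probability under $\Sigma'$ as well. Step 2 and the triangle inequality finish the proof. \qed

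\begin{thebibliography}{99}\small

\bibitem{BaiS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227, 2011.

\bibitem{BS85} R. Beran and M. S. Srivastava. Bootstrap tests and confidence regions for functions of a covariance matrix. \emph{Ann. Statist.}, 13, 1985.

\bibitem{Biane} P. Biane. Processes with free increments. \emph{Math. Z.}, 227, 1998.

\bibitem{CHP} T. T. Cai, X. Han and G. Pan. Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.}, 48, 2020.

\bibitem{DR} H. Dette and A. Rohde. Computationally tractable nonparametric bootstrap of high-dimensional sample covariance matrices. arXiv:2406.16849.

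\bibitem{DHX} X. Ding, Y. Hu and J. Xie. Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

\bibitem{DXYZ} X. Ding, J. Xie, L. Yu and W. Zhou. Extreme eigenvalues of sample covariance matrices under generalized elliptical models with applications. arXiv:2303.03532.

\bibitem{DY} X. Ding and F. Yang. Spiked separable covariance matrices and principal components. \emph{Ann. Statist.}, 49, 2021.

\bibitem{DL} N. D\"ornemann and M. E. Lopes. Tracy--Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.

\bibitem{ET91} M. L. Eaton and D. E. Tyler. On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. \emph{Ann. Statist.}, 19, 1991.

\bibitem{EKP} N. El Karoui and E. Purdom. The bootstrap, covariance matrices and PCA in moderate and high-dimensions. arXiv:1608.00948.

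\bibitem{Haj} J. H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5, 1960.

\bibitem{Kol} V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

\bibitem{KL} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017.

\bibitem{LP} H. Leeb and B. M. P\"otscher. Can one estimate the conditional distribution of post-model-selection estimators? \emph{Ann. Statist.}, 34, 2006.

\bibitem{LBA} M. E. Lopes, A. Blandino and A. Aue. Bootstrapping spectral statistics in high dimensions. \emph{Biometrika}, 106, 2019.

\bibitem{McC} P. J. McCarthy. Pseudo-replication: half samples. \emph{Rev. Int. Statist. Inst.}, 37, 1969.

\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

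\bibitem{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 17, 2007.

\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press, 2012.

\bibitem{Voi} D. Voiculescu. Addition of certain non-commuting random variables. \emph{J. Funct. Anal.}, 66, 1986.

\bibitem{WL} S. Wang and M. E. Lopes. A bootstrap method for spectral statistics in high-dimensional elliptical models. arXiv:2209.03556.

\bibitem{WF} W. Wang and J. Fan. Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.}, 45, 2017.

\bibitem{Wu} C. F. J. Wu. On the asymptotic properties of the jackknife histogram. \emph{Ann. Statist.}, 18, 1990.

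\bibitem{Xie} J. Xie. Multiplier bootstrap and edge phase transitions of high-dimensional covariance matrices. arXiv:2608.15053.

\bibitem{YL} J. Yao and M. E. Lopes. Rates of bootstrap approximation for eigenvalues in high-dimensional PCA. arXiv:2104.07328.

\bibitem{YZZ} L. Yu, P. Zhao and W. Zhou. Testing the number of common factors by bootstrapped sample covariance matrix in high-dimensional factor models. \emph{J. Amer. Statist. Assoc.}, 2025.

\end{thebibliography}
\end{document}
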